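\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\def\E{\mathbb E}
\def\prob{\mathbb P}
\def\reals{\mathbb R}
\def\C{\mathbb C}
\def\Sph{\mathbb S}
\def\normal{{\sf N}}
\def\sT{{\sf T}}
\def\SR{\mathsf{SR}}
\def\AR{\mathsf{AR}}
\def\sr{\mathsf{sr}}
\def\ar{\mathsf{ar}}
\def\sH{\mathsf H}
\def\cost{\mathsf c}
\def\cF{\mathcal F}
\def\cB{\mathcal B}
\def\cR{\mathcal R}
\def\RF{\mathcal F_{\rm RF}}
\def\eps{\varepsilon}
\def\ind{\mathbb I}
\def\He{\mathrm{He}}
\def\KL{\mathrm{KL}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{Exact Tradeoffs between Width, Accuracy and Distributional Robustness for Random Features}
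\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random features model becomes more accurate as it gets wider. We ask how wide it must be if it also has to withstand an adversary who shifts the test distribution within a $2$-Wasserstein ball. For targets that depend on finitely many directions of a $d$-dimensional spherical input, we determine the limiting Pareto front between standard and adversarial risk, for every adversary's power and all widths $N\ge d^{1+\delta}$. If $\log N/\sqrt d\to\tau$, the front is that of the \emph{band-limited functions of bandwidth $2\tau/\pi$}, and no other choice of $N$ features independent of the target does better. In particular, models of width $e^{o(\sqrt d)}$ have the same limiting front as linear regression. Below this width, learning the degree-$j$ part of the target costs adversarial risk of order $(d/\log^2N)^{j-1}$. We also solve the random quadratic model that Mehrabi, Javanmard, Rossi, Rao and Mai studied numerically. Its front is explicit and does not move between widths $d^{2+\delta}$ and $e^{o(\sqrt d)}$.
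\end{abstract}

\section{Introduction}

Making a model robust often makes it less accurate on clean data~\cite{TSE19,JSH20}. Part of this loss is forced by the data distribution, and part may be caused by the model class. To separate the two, one needs to know how the tradeoff changes as the class grows.

Mehrabi, Javanmard, Rossi, Rao and Mai~\cite{MJR21} raised this issue for Wasserstein adversaries, with unlimited data and computation, and asked in particular about the role of the number of neurons. They computed the Pareto front of linear regression. For random features they used a first-order expansion in the adversary's power together with simulations, and observed a tradeoff that persists as the network widens.

Without an adversary, the role of width is well understood. Slightly more than $d^j$ random neurons learn the degree-$j$ polynomial approximation of the target~\cite{GMMM21}, so any fixed accuracy is reached at polynomial width. This leads to the question of this paper:
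\begin{quote}
\emph{Which pairs of standard and Wasserstein adversarial risks can $N$ random neurons achieve in high dimension? How large must $N$ be before the remaining tradeoff is due to the data alone?}
\end{quote}
We answer both parts. The relevant scale turns out to be $\log N\asymp\sqrt d$, and width controls bandwidth in place of polynomial degree.

\medskip
\noindent{\bf Contributions.}
\begin{itemize}
\item For multi-index targets, we show that $N=e^{(\tau+o(1))\sqrt d}$ random ReLU neurons achieve exactly the risks of band-limited functions of bandwidth $2\tau/\pi$ (Theorem~\ref{thm:main}). The lower bound holds for every linear space of dimension $N$ that is independent of the target, with no restriction on the coefficients. For example, the threshold for learning $\cos(\omega\,u^\sT x)$ with bounded adversarial risk is $\log N\sim\frac\pi2\omega\sqrt d$.

\item For $\log N=o(\sqrt d)$, we find the order of the adversarial risk needed for each step of the polynomial staircase of~\cite{GMMM21} (Theorem~\ref{thm:stair}). Any fixed gain in accuracy over affine predictors makes the adversarial risk diverge, however small the fixed power of the adversary. This holds even if the target is a single neuron, which is itself both accurate and robust.

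\item For the random quadratic target of~\cite{MJR21}, we obtain the limiting front in closed form, with no expansion in the adversary's power (Theorem~\ref{thm:quad}).
\end{itemize}

\subsection{Further related work}
The closest exact result is due to Hassani and Javanmard~\cite{HJ24}. They compute the adversarial risk of adversarially trained random features for linear targets and norm-bounded attacks, when width, dimension and sample size are proportional. The works~\cite{DB22,BKM23} measure the robustness of such models through gradients at typical inputs, which do not detect the effect found here (Remark~\ref{rem:norm}). The law of robustness~\cite{BS21} concerns interpolation of noisy samples, whereas we work at the population level. Population tradeoffs are studied for linear predictors in~\cite{JSH20,DS23} and for general predictors in~\cite{Bah24,MMS26}. Nakkiran~\cite{Nak19} gave examples in which a tradeoff is caused by the simplicity of the model class.

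Lower bounds for fixed features are known for $L^2$ approximation~\cite{YS19,GMMM21,HSSV21} and for uniform recovery~\cite{CLW23}. Our Lemma~\ref{lem:dim} is a version of the dimension count used in that literature. The closest precedent for our lower bound is the work of Daniely, Linial and Shalev-Shwartz~\cite{DLS14} on learning halfspaces with margin $\gamma$, which gives bounds of the form $\exp(\gamma^{-a})$ for some $a>0$. They symmetrize over the sphere, use a small amount of distant mass to bound the predictor, and apply a derivative inequality for polynomials. We use the same outline. Replacing polynomial truncation by harmonic extension and the two-constants theorem gives the sharp constant and identifies the whole class of limiting predictors. The extremal function in that theorem then provides a matching construction.

\section{Problem formulation}

Let $\mu$ be the uniform measure on the sphere $\Sph\subset\reals^d$ of radius $\sqrt d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm. The data are
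\[
x\sim\mu,\qquad y=f_*(z(x))+w,\qquad w\sim\normal(0,\sigma^2)\text{ independent of }x,
\]
where $z:\Sph\to\reals^m$. The quantities $m$, $\sigma\ge0$ and $f_*$ stay fixed as $d\to\infty$. We consider two models.

\smallskip
\noindent{\bf Multi-index model.} Here $z(x)=V^\sT x$, where $V\in\reals^{d\times m}$ is a uniformly random matrix with orthonormal columns. The function $f_*$ is continuous and has at most polynomial growth.

\smallskip
\noindent{\bf Quadratic model}~\cite[Section 3.3]{MJR21}. Here $m=2$, $f_*(z)=F_0+F_1z_1+F_2z_2$, and
\[
z_1(x)=\beta^\sT x,\qquad z_2(x)=\frac{x^\sT Gx-\tr G}{d}=\frac{x^\sT Ax}{\sqrt2},\qquad A:=\frac{\sqrt2}{d}\Big(\frac{G+G^\sT}2-\frac{\tr G}{d}I\Big).
\]
The vector $\beta\sim\normal(0,I/d)$ is independent of $G$, which has i.i.d.\ $\normal(0,1)$ entries.

\subsection{Adversarial setting}
Fix $\eps>0$. An \emph{attack} is a random point $x'\in\Sph$, jointly distributed with $(x,y)$, such that $\E|x'-x|^2\le\eps^2$. For a predictor $f$, meaning a bounded Borel function on $\Sph$, set
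\[
\SR(f)=\E(y-f(x))^2,\qquad \AR(f)=\sup_{\text{attacks}}\E(y-f(x'))^2 .
\]
Both risks are conditional on the map $z$. Thus $\AR$ is the $2$-Wasserstein adversarial risk of~\cite{MJR21} with feature space $\Sph$. Our lower bounds remain valid if the adversary may leave the sphere.

\subsection{Model classes}
A \emph{fixed-feature class of width $N$} is a linear space of predictors of dimension at most $N$. It may be random, but it is independent of $z$. Examples are random features of any depth, neural tangent models with $N$ parameters, and the span of the kernel functions at $N$ training inputs. Our upper bounds use
\[
\RF=\mathrm{span}\big\{(u_i^\sT x+b_i)_+:\ i\le N\big\},
\]
with $u_i$ uniform on the unit sphere and $b_i$ uniform on $[-1,1]$, all independent. We write $\RF^0$ for the class with $b_i=0$, which is the one used in~\cite{MJR21}.

\begin{definition}
A class \emph{achieves} $(s,a)\in\reals^2$ if it contains $f$ with $\SR(f)\le s$ and $\AR(f)\le a$. Let $\cR\subset\reals^2$ be closed. A sequence of classes is \emph{confined to} $\cR$ if each $(s,a)\notin\cR$ is achieved with probability tending to zero. It \emph{fills} $\cR$ if, for each $(s,a)\in\cR$ and $\eta>0$, the pair $(s+\eta,a+\eta)$ is achieved with probability tending to one.
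\end{definition}
When both properties hold, the limiting Pareto front is the set of minimal points of $\cR$.

\subsection{Background on the Gaussian limit and band-limited functions}
In both models $(z(x),y)$ converges in law to $(Z,Y)$, where $Z\sim\normal(0,I_m)$ and $Y=f_*(Z)+w$. For $h:\reals^m\to\reals$ define
\[
\sr(h)=\E(Y-h(Z))^2,\qquad \ar(h)=\sup\big\{\E(Y-h(Z+D))^2:\ \E\,\cost(D)\le\eps^2\big\},
\]
where $D$ is jointly distributed with $(Z,Y)$. The cost is $\cost(v)=|v|^2$ in the multi-index model and $\cost(v)=v_1^2+v_2^2/2$ in the quadratic model.

Let $\cB_\infty$ be the set of continuous $h$ with $\sup_z|h(z)|/(1+|z|)<\infty$. For $0\le\omega<\infty$, let $\cB_\omega$ consist of those $h\in\cB_\infty$ whose spectrum (the support of the distributional Fourier transform) lies in $\{|\xi|\le\omega\}$. Our convention is that $e^{i\xi^\sT z}$ has frequency $\xi$. In particular, $\cB_0$ is the set of affine functions. Define
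\[
\cR(\omega)=\text{closure of }\{(s,a):\ \sr(h)\le s\text{ and }\ar(h)\le a\text{ for some }h\in\cB_\omega\}.
\]
Define $\cR^0(\omega)$ in the same way, using only those $h\in\cB_\omega$ whose odd part is linear. These regions are given by convex problems that involve neither $d$ nor $N$.

\section{Main results}

Throughout, $\delta>0$ is an arbitrary constant.

\subsection{The Pareto front as a function of width}

\begin{thm}\label{thm:main}
Consider the multi-index model. Suppose that $\log N/\sqrt d\to\tau\in[0,\infty]$, and put $\omega=2\tau/\pi$.
\begin{itemize}
\item[(a)] Every sequence of fixed-feature classes of width $N$ is confined to $\cR(\omega)$, and $\RF^0$ is confined to $\cR^0(\omega)$. The class of all predictors is confined to $\cR(\infty)$.
\item[(b)] If $N\ge d^{1+\delta}$, then $\RF$ fills $\cR(\omega)$ and $\RF^0$ fills $\cR^0(\omega)$.
\end{itemize}
\end{thm}
Parts (a) and (b) are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}.

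The region $\cR(\infty)$ describes the tradeoff due to the data alone. At the other end, $\cR(0)$ is the region of linear regression, for which $\ar(h)=(\sqrt{\sr(h)}+\eps|\nabla h|)^2$~\cite{MJR21}. The next corollary shows that every value of $\tau$ is a threshold for some target.

\begin{coro}\label{cor}
In the setting of Theorem~\ref{thm:main}(b), let $\tau<\infty$. There are $a<\infty$ and $\eta_d\to0$ such that $\RF$ achieves $(\sigma^2+\eta_d,a)$ with probability tending to one if and only if $f_*\in\cB_{2\tau/\pi}$.
\end{coro}
This condition does not depend on $\eps$. For $f_*(z)=\cos(\omega z)$ it reads $\tau\ge\pi\omega/2$. For the single neuron $f_*(z)=z_+$ it fails at every finite $\tau$, although the neuron itself has $\SR=\sigma^2$ and $\AR\le(\sigma+\eps)^2$.

The idea of the proof is as follows. Extend a predictor harmonically into the ball, and restrict it to a diameter in a relevant direction. Bounded adversarial risk forces linear growth along this diameter, which has length $2\sqrt d$. Width $N$ bounds the same function by about $\sqrt N$ on the complex disc of radius $\sqrt d$. Near the center, the harmonic measure of the arc of the half disc is about $\frac4\pi|\im\zeta|/\sqrt d$. The function therefore has exponential type at most $\frac4\pi\log\sqrt N/\sqrt d\to2\tau/\pi$.

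\subsection{The price of accuracy below the threshold}
Let $s_j$ be the minimum of $\sr(p)$ over polynomials $p$ of degree at most $j$.

\begin{thm}\label{thm:stair}
Consider the multi-index model with $N\ge d$ and $\log N=o(\sqrt d)$. Fix $j\ge2$ and $\eta>0$. There are constants $c,C>0$, independent of $d$ and $N$, such that each of the following holds with probability tending to one.
\begin{itemize}
\item[(a)] In any given fixed-feature class of width $N$, every $f$ with $\SR(f)\le s_{j-1}-\eta$ satisfies
\[
\AR(f)\ge c\,(d/\log^2N)^{j-1}.
\]
\item[(b)] If $N\ge d^{C}$, then some $f\in\RF$ satisfies $\SR(f)\le s_j+\eta$ and $\AR(f)\le C\,(d/\log^2N)^{j-1}$.
\end{itemize}
\end{thm}
The proof is in Section~\ref{sec:stair}.

\begin{remark}\label{rem:norm}
The adversary's ability to move a small mass a long way is essential. By Lemma~\ref{lem:rf} below, any fixed polynomial $p(z(x))$ is approximated uniformly by $\RF$ at polynomial width. Its risk under perturbations with $|x'-x|\le\eps$ stays bounded as $d\to\infty$, and so do all moments of its gradient. Hence Theorem~\ref{thm:stair}(a) has no counterpart for norm-bounded attacks. Applied to the class of polynomials, it also shows that the first-order expansion of $\AR$ in $\eps$ is not uniform in $d$.
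\end{remark}

\subsection{Learning random quadratic functions}
For $\theta\in\reals^2$ put
\begin{equation}\label{eq:quad}
s(\theta)=\sigma^2+(F_1-\theta_1)^2+(F_2-\theta_2)^2,\qquad
a(\theta)=\Big(\sqrt{s(\theta)}+\eps\sqrt{\theta_1^2+2\theta_2^2}\Big)^2 .
\end{equation}
Let $\cR_2=\{(s,a):s\ge s(\theta),\ a\ge a(\theta)\text{ for some }\theta\}$. Define $\cR_1$ in the same way with the restriction $\theta_2=0$.

\begin{thm}\label{thm:quad}
Consider the quadratic model.
\begin{itemize}
\item[(a)] Fixed-feature classes of width $N$ are confined to $\cR_2$ if $\log N=o(\sqrt d)$, and to $\cR_1$ if $N=o(d^2)$.
\item[(b)] For $j\in\{1,2\}$ and $N\ge d^{j+\delta}$, both $\RF$ and $\RF^0$ fill $\cR_j$.
\end{itemize}
\end{thm}
The proof is in Section~\ref{sec:quad}. The risks~\eqref{eq:quad} are those of linear regression with feature covariance $\mathrm{diag}(1,1/2)$. By~\cite[Theorem 3.3]{MJR21}, the front of $\cR_2$ lies on the ridge path $\theta=(F_1/(1+\gamma),F_2/(1+2\gamma))$, $\gamma\in[0,\infty]$. This gives a high-dimensional counterpart of the simulations in~\cite{MJR21}: once $N\ge d^{2+\delta}$, further polynomial growth in width does not shorten the front. We do not treat the critical widths $N\asymp d$ and $N\asymp d^2$, or the quadratic model beyond $\log N=o(\sqrt d)$.

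\section{Proof of theorems and technical lemmas}

Constants $c,C$ may depend on all fixed parameters, but not on $d$ or $N$. We always take $d$ large.

\subsection{Harmonic extension}\label{sec:harm}
We use the following standard facts~\cite{AH12}. Write $f=\sum_kf_k$ for the expansion in spherical harmonics. Let $n_k$ be the dimension of the harmonics of degree $k$, and let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. For a unit vector $u$, the function $\phi_k^u(x)=\sqrt{n_k}P_k(u^\sT x/\sqrt d)$ has norm one. For fixed $k$ we have $n_k/d^k\to1/k!$. Also $\phi_k^u$, as a polynomial in $u^\sT x$, converges coefficientwise to $\He_k/\sqrt{k!}$, where $\He_k$ is the monic Hermite polynomial. Laplace's formula states that
\begin{equation}\label{eq:laplace}
P_k(t)=\E\big(t+i\varsigma\sqrt{1-t^2}\big)^k,
\end{equation}
where $\varsigma$ is a coordinate of a uniform unit vector in $\reals^{d-1}$. The variables $\sqrt d\,\varsigma$ are uniformly sub-Gaussian and converge in law to $\normal(0,1)$.

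Let $\sH_kf$ be the homogeneous harmonic polynomial with $\sH_kf(x/\sqrt d)=f_k(x)$. For unit $u$ we have $\sH_kf(u)=\sqrt{n_k}\langle f,\phi_k^u\rangle$. For real $\xi$ with $|\xi|<1$, the harmonic extension $\sH f=\sum_k\sH_kf$ satisfies $\sH f(\xi)=\int f\,{\rm d}\nu_\xi$. Here $\nu_\xi$ is the probability measure given by the Poisson kernel, and
\begin{equation}\label{eq:poisson}
\Big\|\frac{{\rm d}\nu_\xi}{{\rm d}\mu}\Big\|^2=\sum_kn_k|\xi|^{2k}=\frac{1+|\xi|^2}{(1-|\xi|^2)^{d-1}} .
\end{equation}

The first lemma uses robustness, the second uses width, and the third combines the two kinds of bound.

\begin{lemma}\label{lem:growth}
Let $M=M(f):=\sqrt{\AR(f)}+\sqrt{\E y^2}$. Every probability measure $\nu$ on $\Sph$ satisfies
\[
\|f\|_{L^2(\nu)}\le M\big(1+W_2(\nu,\mu)/\eps\big)\le CM\big(1+\sqrt{\KL(\nu\|\mu)}\big).
\]
Moreover, $\sup|f|\le CM\sqrt d$, and $|\sH f(\xi)|\le CM(1+\sqrt d|\xi|)$ for real $\xi$ with $|\xi|<1$.
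\end{lemma}
\begin{proof}
Let $(x,x'')$ be an optimal coupling of $\mu$ and $\nu$. Move $x$ to $x''$ on an independent event of probability $p=\min(1,\eps^2/W_2^2)$. This is an attack, so $p\,\E(y-f(x''))^2\le\AR(f)$, which gives the first inequality. The second follows from Talagrand's inequality on $\Sph$, namely $W_2^2\le\frac{2d}{d-2}\KL$~\cite{OV00}.

Since $W_2\le2\sqrt d$, point masses give the bound on $\sup|f|$. This also bounds $\sH f(\xi)$ for $|\xi|\ge1/2$. For $|\xi|\le1/2$, Jensen's inequality and~\eqref{eq:poisson} give $\KL(\nu_\xi\|\mu)\le2d|\xi|^2$.
\end{proof}

\begin{lemma}\label{lem:dim}
Let $\cF$ be a deterministic linear space of dimension at most $N$. Below, suprema are over $f\in\cF$ with $\|f\|\le1$.
\begin{itemize}
\item[(i)] For a uniform unit vector $u$, we have $\E\sup_f\sum_k\sH_kf(u)^2\le N$.
\item[(ii)] The series $\sH f$ is holomorphic on $\{\xi\in\C^d:|\xi|<1/\sqrt2\}$. If $|\xi|\le1/2$ and $O$ is a uniform orthogonal matrix, then $\E\sup_f|\sH f(O\xi)|^2\le2N$.
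\end{itemize}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, each supremum is at most the sum of the same expression over an orthonormal basis of $\cF$. So it suffices to treat one $f$ of norm one. Then (i) follows from $\E\,\sH_kf(u)^2=\|f_k\|^2$.

For (ii), let $(p_l)$ be real homogeneous harmonic polynomials of degree $k$ that form an orthonormal basis on the unit sphere. The addition theorem and~\eqref{eq:laplace} give
\[
\sum_lp_l(\xi)p_l(\xi')=n_k\,\E\Big(\xi^\sT\xi'+i\varsigma\sqrt{(\xi^\sT\xi)(\xi'^\sT\xi')-(\xi^\sT\xi')^2}\Big)^k .
\]
Both sides are polynomials, because odd moments of $\varsigma$ vanish. So the identity holds on $\C^d\times\C^d$. Taking $\xi'=\bar\xi$ yields $\sum_l|p_l(\xi)|^2\le n_k(2|\xi|^2)^k$. As $n_k$ grows polynomially in $k$, the series converges locally uniformly on the stated ball.

By Schur's lemma, the coefficient vector of $f_k\circ O$ has second moment matrix $\|f_k\|^2I/n_k$. Hence $\E|\sH_kf(O\xi)|^2\le2^{-k}\|f_k\|^2$, and $\E|\sH f(O\xi)|^2\le(\sum_k2^{-k/2}\|f_k\|)^2\le2$.
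\end{proof}

\begin{lemma}\label{lem:two}
Let $q$ be holomorphic near the disc $|\zeta|\le R$, and let $\Lambda\ge0$. Suppose that $|q|\le Me^\Lambda$ on the disc and $|q(t)|\le M(1+|t|)$ for $t\in[-R,R]$. Then, for $|\zeta|<R$,
\[
|q(\zeta)|\le\sqrt2M(1+|\zeta|)\exp\Big(\frac{4\Lambda}\pi\big|\im\artanh(\zeta/R)\big|\Big).
\]
\end{lemma}
\begin{proof}
On the upper half disc, $\log|q(\zeta)/(\sqrt2M(1-i\zeta))|$ is subharmonic and at most $\Lambda$. It is at most $0$ on the diameter. The bounded harmonic function $\frac4\pi\im\artanh(\zeta/R)$ equals $0$ on the diameter and $1$ on the arc. The maximum principle gives the claim. The lower half disc is symmetric.
\end{proof}

\subsection{Passing to the Gaussian limit}\label{sec:limit}
Call $(\beta,A)$ \emph{regular} if $|\beta|$ and $\|A\|_F$ are within $d^{-1/4}$ of $1$ and $\|A\|_{\rm op}\le3/\sqrt d$. This event has probability tending to one. In this subsection we fix a deterministic sequence of matrices $V$, or of regular pairs.

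The map $z$ has mean zero and is $C$-Lipschitz on $\Sph$, so $z(x)$ is uniformly sub-Gaussian. It converges in law to $Z$. In the quadratic model this is the central limit theorem for a linear and a quadratic form with $\|A\|_{\rm op}\to0$.

Write $x=\sqrt d\,g/|g|$, where $g\sim\normal(0,I_d)$ and $|g|$ is independent of $(x,y)$. For $v\in\reals^m$ define
\[
T_vg=g+Vv\qquad\text{or}\qquad T_vg=g+v_1\beta+v_2Ag/\sqrt2,
\]
according to the model, and put $x_v=\sqrt d\,T_vg/|T_vg|$. Let $L_v$ be the density of $T_vg$ with respect to $\normal(0,I_d)$, and let $E_v(z)=\exp(v^\sT z-v^\sT v/2)$. For fixed $v$,
\begin{equation}\label{eq:shift}
z(x_v)-z(x)\to v\ \text{ and }\ |T_vg-g|^2\to\cost(v)\ \text{ in probability},\qquad L_v(g)-E_v(z(x))\to0\ \text{ in }L^2 .
\end{equation}
This is immediate in the multi-index model. In the quadratic model, the first two claims follow from $|Ag|^2\to1$ in probability and $\|A\|_{\rm op}\to0$. For the third, put $t=v_2/\sqrt2$. Expanding to second order in $A$ and using $\tr A=0$ gives
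\begin{align*}
\log L_v(g)&=-\log\det(I+tA)+\tfrac12|g|^2-\tfrac12|(I+tA)^{-1}(g-v_1\beta)|^2\\
&=v_1\beta^\sT g-\tfrac12v_1^2+t\,g^\sT Ag-t^2+o_P(1).
\end{align*}
This proves convergence in probability. A Gaussian integral in the eigenbasis of $A$ gives $\log\E L_v^4\le C(|\beta|^2+\|A\|_F^2)$, so the convergence also holds in $L^2$.

Call $D$ \emph{simple} if it takes finitely many values $v_l$, the functions $\pi_l(z,y)=\prob(D=v_l\mid Z=z,Y=y)$ form a continuous partition of unity, and $\E\,\cost(D)<\eps^2$.

\begin{lemma}\label{lem:limit}
Let $f=f^{(d)}$ satisfy $\SR(f)\le s+o(1)$ and $\AR(f)\le a+o(1)$. Along a subsequence there is $h$ with $\E h(Z)^2<\infty$ such that
\begin{equation}\label{eq:weak}
\E f(x)\psi(z(x))\to\E h(Z)\psi(Z)
\end{equation}
for all continuous $\psi$ of at most exponential growth. Moreover, $\sr(h)\le s$, and
\begin{equation}\label{eq:simple}
\E(Y-h(Z+D))^2\le a\qquad\text{for every simple }D.
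\end{equation}
If $h\in\cB_\infty$, then $\ar(h)\le a$.
\end{lemma}
\begin{proof}
We have $\limsup|\E f\psi(z)|\le C(\E\psi(Z)^2)^{1/2}$. A diagonal argument over Hermite polynomials gives $h$ and~\eqref{eq:weak}. To get $\sr(h)\le s$, pass to the limit in
\begin{equation}\label{eq:dual}
\SR(f)\ge\sigma^2+2\E(f_*(z)-f)\psi(z)-\E\psi(z)^2
\end{equation}
and maximize over $\psi$.

Let $D$ be simple. Choose $x'=x_{v_l}$ with conditional probability $\pi_l(z(x),y)$. The quantity $|x_v-x|^2$ is at most $d|T_vg-g|^2/(|g||T_vg|)$. It is also at most $4d|T_vg-g|^2/|g|^2$, which is uniformly integrable. By~\eqref{eq:shift}, $\limsup\E|x'-x|^2\le\E\,\cost(D)<\eps^2$. So $x'$ is an attack for large $d$. For bounded continuous $\psi_l$, it follows that
\[
\AR(f)\ge\sum_l\E\,\pi_l\cdot\big[2\psi_l\cdot(y-f(x_{v_l}))-\psi_l^2\big],
\]
where $\pi_l$ and $\psi_l$ are evaluated at $(z(x),y)$.

After integrating out $w$, each term containing $f$ has the form $\E\chi(z(x))f(x_v)$ with $\chi$ bounded and continuous. Lemma~\ref{lem:growth} shows that $f(x_v)$ is bounded in $L^2$. So~\eqref{eq:shift} and~\eqref{eq:weak} give
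\begin{align*}
\E\chi(z(x))f(x_v)&=\E\chi(z(x_v)-v)f(x_v)+o(1)=\E\chi(z(x)-v)f(x)L_v(g)+o(1)\\
&\to\E\chi(Z-v)h(Z)E_v(Z)=\E\chi(Z)h(Z+v).
\end{align*}
Passing to the limit and maximizing over the $\psi_l$ proves~\eqref{eq:simple}.

If $h\in\cB_\infty$, then $D\mapsto\E(Y-h(Z+D))^2$ is continuous on $L^2$. Thus $\ar(h)$ is a supremum over finitely valued $D$ of cost less than $\eps^2$. Their conditional probabilities can be approximated in probability by continuous partitions of unity, so simple $D$ suffice.
\end{proof}

For such an $h$, put $\bar h(v)=\E h(Z)E_v(Z)$ for $v\in\C^m$. This function is entire and equals $\E h(Z+v)$ for real $v$. It determines $h$, since its Taylor coefficients are $\E[h(Z)\He_\alpha(Z)]/\alpha!$.

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:lower}
First let $\tau<\infty$. Fix a dense sequence $e_1,e_2,\dots$ of unit vectors in $\reals^m$. By Lemma~\ref{lem:dim}(i) and Markov's inequality, with probability at least $1-1/d$,
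\begin{equation}\label{eq:good}
\sum_k\sH_kf(Ve_l)^2\le d^2N\|f\|^2\qquad\text{for all $f$ in the class and all }l\le d.
\end{equation}
Suppose that the probability of achieving $(s,a)$ does not tend to zero. Along a subsequence, choose realizations satisfying~\eqref{eq:good} and predictors $f$ achieving $(s,a)$. Let $h$ be given by Lemma~\ref{lem:limit}. It suffices to show that $h$ agrees almost everywhere with an element of $\cB_\omega$.

\smallskip
\noindent{\bf Step 1: lines through the origin.} For $e=e_l$ define
\[
q_d(\zeta)=\sum_k\sH_kf(Ve)\,(\zeta/\sqrt d)^k .
\]
By~\eqref{eq:good} and Cauchy--Schwarz, $|q_d|\le d^{3/2}\sqrt N\|f\|$ on $|\zeta|\le\sqrt{d-1}$. For real $\zeta$ we have $q_d(\zeta)=\sH f(\zeta Ve/\sqrt d)$. Lemmas~\ref{lem:growth} and~\ref{lem:two} therefore give
\begin{equation}\label{eq:key}
|q_d(\zeta)|\le CM(f)(1+|\zeta|)\exp\Big(\frac2\pi\log(d^3N)\Big|\im\artanh\frac{\zeta}{\sqrt{d-1}}\Big|\Big).
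\end{equation}
The exponent converges locally uniformly to $\omega|\im\zeta|$. The $k$-th Taylor coefficient of $q_d$ is $\sqrt{n_k/d^k}\,\langle f,\phi_k^{Ve}\rangle$, which tends to $\E[h(Z)\He_k(e^\sT Z)]/k!$. By Montel's theorem, $q_d(\zeta)\to\bar h(\zeta e)$. By continuity in $e$,
\begin{equation}\label{eq:lines}
|\bar h(\zeta e)|\le C(1+|\zeta|)e^{\omega|\im\zeta|}\qquad\text{for all }\zeta\in\C\text{ and all real unit vectors }e.
\end{equation}

\noindent{\bf Step 2: the spectrum.} Let $\bar h_k$ be the homogeneous part of $\bar h$ of degree $k$. By Cauchy's estimate, $|\bar h_k(e)|\le C(1+r)e^{\omega r}r^{-k}$ for all $r>0$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal~\cite{Ban38}. Hence $|\bar h_k(v+iv')|\le(|v|+|v'|)^k\sup_e|\bar h_k(e)|$ for real $v,v'$. Summing over $k$ with $r=(1+\eta)(|v|+|v'|)$ gives, for each $\eta>0$,
\[
|\bar h(v+iv')|\le C_\eta(1+|v|+|v'|)e^{(1+\eta)\omega(|v|+|v'|)} .
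\]
Fix a real $v$, a real unit vector $e$ and $\omega'>\omega$. The function
\[
\zeta\mapsto e^{i\omega'\zeta}\,\bar h(v+\zeta e)/(1+|v|-i\zeta)
\]
has exponential type in the upper half plane and is bounded on the positive imaginary axis. By~\eqref{eq:lines}, it is bounded by $\sqrt2C$ on the real axis. The Phragm\'en--Lindel\"of principle, applied to the two quadrants and then to the half plane, bounds it by $\sqrt2C$ throughout. Letting $\omega'\downarrow\omega$, we get
\[
|\bar h(v+iv')|\le\sqrt2C(1+|v|+|v'|)e^{\omega|v'|}.
\]
By the Paley--Wiener--Schwartz theorem~\cite[Theorem 7.3.1]{Hor83}, an entire function with this bound has spectrum in the ball of radius $\omega$. Thus $\bar h\in\cB_\omega$.

Choose a real Schwartz function $\chi$ whose Fourier transform equals $e^{|\xi|^2/2}$ near that ball. Then $\chi*\bar h$ belongs to $\cB_\omega$, and its convolution with the Gaussian density is $\bar h$. So $h=\chi*\bar h$ almost everywhere, as required.

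\smallskip
\noindent{\bf Step 3: arbitrary predictors.} Now take any predictors achieving $(s,a)$ along a subsequence, and let $h$ be their limit. Apply~\eqref{eq:simple} to the $D$ that equals $v$ with probability $\eps^2/(\eps^2+|v|^2)$ and $0$ otherwise. This gives $\E h(Z+v)^2\le C(1+|v|^2)$. So the $L^2$ norms of $h$ on unit balls grow at most linearly.

Let $h_t$ be the convolution of $h$ with a smooth even density supported in the ball of radius $t<\eps$. Then $h_t\in\cB_\infty$, and $\sr(h_t)\to\sr(h)$ as $t\to0$. If $D$ is simple for the power $\eps-t$ and $|v|\le t$, then $D+v$ is simple for the power $\eps$. By Jensen's inequality, the adversarial risk of $h_t$ at power $\eps-t$ is at most $a$. A perturbation of power $\eps$, used with probability $(1-t/\eps)^2$, has power $\eps-t$. Therefore $\ar(h_t)\le a(1-t/\eps)^{-2}$, and $(s,a)\in\cR(\infty)$. This also covers $\tau=\infty$.

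Finally, the odd part of any $f\in\RF^0$ is a linear function $\theta^\sT x$, and $\E[\theta^\sT x\mid z]=(V^\sT\theta)^\sT z$. In that case $h$ and $h_t$ have linear odd parts, so $(s,a)\in\cR^0(\omega)$.\qed

\subsection{Approximation by random features}\label{sec:rf}
Define the seminorm $\|f\|_\eps=\sup_{\text{attacks}}(\E f(x')^2)^{1/2}$. Both $\sqrt\SR$ and $\sqrt\AR$ are $1$-Lipschitz with respect to it. Let $b$ be uniform on $[-1,1]$ for $\RF$, and let $b=0$ for $\RF^0$. Put $m_k(b)=\E_x[(u^\sT x+b)_+\phi_k^u(x)]$ and $\bar m_k=\E_b\,m_k(b)^2$. Given $f$, define
\[
\alpha(u,b)=\sum_{k:\,f_k\ne0}\sqrt{n_k}\,f_k(\sqrt d\,u)\frac{m_k(b)}{\bar m_k},\qquad
\hat f(x)=\frac1N\sum_{i\le N}\alpha(u_i,b_i)(u_i^\sT x+b_i)_+ .
\]
Then $\E\alpha^2=\sum_kn_k\|f_k\|^2/\bar m_k$. When this is finite and $f$ is continuous, the Funk--Hecke formula gives $\E\hat f=f$. Symmetrization and the contraction principle~\cite[Theorem 4.12]{LT91} then give, for $K\subset\Sph$ and $r\ge1$,
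\begin{equation}\label{eq:contr}
\E\sup_K|\hat f-f|^r\le4^r\,\E\sup_{x\in K}\Big|\frac1N\sum_i\epsilon_i\alpha(u_i,b_i)(u_i^\sT x+b_i)\Big|^r,
\end{equation}
where the $\epsilon_i$ are independent random signs.

\begin{lemma}\label{lem:rf}
There is an absolute constant $C_0$ with the following property. Let $\Gamma(\zeta)=\sum_kc_k\zeta^k$ have real coefficients and radius of convergence greater than one. For a unit vector $u_0$, put $t=u_0^\sT x/\sqrt d$ and
\[
f_\Gamma(x)=\sum_kc_kP_k(t)=\E\,\Gamma\big(t+i\varsigma\sqrt{1-t^2}\big).
\]
Then the corresponding $\hat f\in\RF$ satisfies
\[
\E\sup_\Sph|\hat f-f_\Gamma|\le8\Big(\frac dN\sum_kc_k^2(k+d)^{C_0}\Big)^{1/2}.
\]
If $\Gamma$ is even, the same holds for $\RF^0$.
\end{lemma}
\begin{proof}
Here $\E\alpha^2=\sum_kc_k^2/\bar m_k$, and~\eqref{eq:contr} bounds the error by $4(\sqrt d+1)(\E\alpha^2/N)^{1/2}$. It remains to prove that $\bar m_k\ge(k+d)^{-C_0}$, for all $k$ in the case of $\RF$ and for even $k$ in the case of $\RF^0$. The coefficients at $b=0$ are computed in~\cite{Bac17}. We derive the bounds we need, uniformly in $k$ and $d$.

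Let $p$ be the density of $t$ and let $\lambda_k=k(k+d-2)$, so that $((1-t^2)pP_k')'=-\lambda_kpP_k$. Integrating this against $t$ and against $1$ over $[0,1]$ gives
\[
|m_k(0)|=\frac{\sqrt{dn_k}\,p(0)|P_k(0)|}{|\lambda_k-\lambda_1|}\quad(k\text{ even}),\qquad
|m_k'(0)|=\frac{\sqrt{n_k}\,p(0)|P_k'(0)|}{\lambda_k}\quad(k\text{ odd}).
\]
For even $k$, formula~\eqref{eq:laplace} gives $|P_k(0)|=(k-1)!!/[(d-1)(d+1)\cdots(d+k-3)]$. Since $n_k\ge\binom{d+k-2}k$, we obtain $n_kP_k(0)^2\ge(k-1)!!/k!!\ge1/(k+1)$. For odd $k$ we have $P_k'(0)=kP_{k-1}(0)$ and $n_k\ge n_{k-1}$. As $p(0)\ge1/2$, both displayed quantities are at least $\kappa:=(k+d)^{-4}$. This settles the case of $\RF^0$.

By Cauchy--Schwarz, $|m_k'(b)|\le1$ and $|m_k'(b)-m_k'(0)|\le|b|^{1/2}$. So on the interval $|b|\le\kappa^2/4$ we have $|m_k|\ge\kappa/2$ if $k$ is even, and $|m_k'|\ge\kappa/2$ if $k$ is odd. In both cases $\bar m_k\ge c\kappa^8$ with $c$ absolute.
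\end{proof}

\begin{lemma}\label{lem:low}
Let $f$ be a polynomial of degree at most $j\in\{1,2\}$ with $\|f\|\le C$, and let $N\ge d^{j+\delta}$. For both $\RF$ and $\RF^0$, we have $\|\hat f-f\|_\eps\to0$ in probability.
\end{lemma}
\begin{proof}
For $k\le2$, $m_k(0)$ converges to a nonzero Hermite coefficient of the ReLU, so $\bar m_k\ge c$. By hypercontractivity, $\|\alpha\|_{L^r}\le C_rd^{j/2}$ for every $r\ge2$. Fix $x$ and $\rho\ge1$. Apply~\eqref{eq:contr} to the ball of radius $\rho$ about $x$, and write $u_i^\sT x'=u_i^\sT x+u_i^\sT(x'-x)$. The Khintchine--Kahane inequality gives
\[
\E\sup_{|x'-x|\le\rho}|(\hat f-f)(x')|^r\le C_r(\rho\,d^{-\delta/2})^r .
\]
Let $S(x)=\sup_{x'}|(\hat f-f)(x')|/(1+|x'-x|)$. Summing over dyadic $\rho$ yields $\E S(x)^r\le C_rd^{-\delta r/2}\log d$. For every $\eta>0$,
\[
\|\hat f-f\|_\eps\le\eta(1+\eps)+(1+2\sqrt d)\,\|S\,\ind\{S>\eta\}\| .
\]
The mean square of the last term is at most $Cd\,\eta^{2-r}\E S^r$, which tends to zero when $r>2/\delta$.
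\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor}}\label{sec:upper}
The adversarial risk is sensitive to growth at infinity. The following lemma allows us to approximate $h$ all the same.

\begin{lemma}\label{lem:stab}
In the multi-index model, let $h\in\cB_\infty$ and $\kappa=\limsup_{|z|\to\infty}|h(z)|/|z|$. Let $h_n\to h$ locally uniformly. Suppose that for each $\kappa'>\kappa$ there is $C$ with $|h_n(z)|\le\kappa'|z|+C$ for all $n$ and $z$. Then $\sr(h_n)\to\sr(h)$ and $\limsup\ar(h_n)\le\ar(h)$.
\end{lemma}
\begin{proof}
The first claim is dominated convergence. As a function of $\eps^2$, $\ar(h)$ is finite, and it is concave because perturbations can be mixed. Let $\gamma$ be a supergradient at $\eps^2$. Then every $D\in L^2$ satisfies
\[
\E(Y-h(Z+D))^2\le\ar(h)+\gamma(\E|D|^2-\eps^2).
\]
Taking $Z+D$ equal to a distant constant shows that $\gamma\ge\kappa^2$.

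Now let $\E|D|^2\le\eps^2$ and $\Omega=\{|Z+D|>r\}$. Applying the display to $D\,\ind_{\Omega^c}$ gives
\[
\E[(Y-h(Z+D))^2;\Omega^c]\le\ar(h)-\kappa^2\,\E[|D|^2;\Omega].
\]
For fixed $r$, the same holds for $h_n$ up to an error $o_n(1)$ that is uniform in $D$. On $\Omega$ we use $|Y-h_n(Z+D)|\le\kappa'|D|+|Y|+\kappa'|Z|+C$. Since $\prob(\Omega)\le C/r^2$,
\[
\E[(Y-h_n(Z+D))^2;\Omega]\le\kappa'^2\,\E[|D|^2;\Omega]+o_r(1)
\]
uniformly in $n$ and $D$. Add the two bounds, and let $n\to\infty$, then $r\to\infty$, then $\kappa'\downarrow\kappa$.
\end{proof}

Fix $h\in\cB_\omega$, with linear odd part in the case of $\RF^0$. We must achieve $(\sr(h)+\eta,\ar(h)+\eta)$.

\smallskip
\noindent{\bf Step 1: reduction to cosines.} We claim that we may assume
\begin{equation}\label{eq:trig}
h(z)=\text{affine}+\sum_{l=1}^na_l\cos(\xi_l^\sT z+\varphi_l),\qquad0<|\xi_l|<\omega,
\end{equation}
with $\varphi_l=0$ in the case of $\RF^0$. This is trivial if $\omega=0$. Otherwise we make up to three successive approximations, each of which satisfies the hypotheses of Lemma~\ref{lem:stab}.

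First, if $\omega=\infty$, convolve $h$ with an even band-limited Schwartz density that concentrates at the origin. This reduces the claim to finite $\omega$.

Second, write $h=\ell+h^\circ$, where $\ell=0$ for $\RF$ and $\ell$ is the odd part of $h$ for $\RF^0$. Take an even Schwartz function $\chi$ with $|\chi|\le\chi(0)=1$ and spectrum in the ball of radius $\omega/2$. Replace $h$ by
\[
\ell((1-t)z)+\chi(tz)\,h^\circ((1-t)z),\qquad t\downarrow0.
\]
The modulus of this function is at most $\max_\pm|h(\pm(1-t)z)|$. Its second term, which we call $\psi$, is a Schwartz function with spectrum in the ball of radius $(1-t/2)\omega$.

Third, replace $\psi$ by its periodization $\sum_{k\in\mathbb Z^m}\psi(z+nk)$, as in Levitan's classical construction. These functions are uniformly bounded and tend to $\psi$ locally uniformly as $n\to\infty$. By Poisson summation they are trigonometric polynomials with frequencies in the spectrum of $\psi$. They are even if $\psi$ is. This proves the claim.

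\smallskip
\noindent{\bf Step 2: return to the sphere.} Clearly $\SR(h\circ z)\to\sr(h)$. The density of $z(x)$ is proportional to $(1-|z|^2/d)_+^{(d-m-2)/2}$. Its ratio to the Gaussian density is largest at $|z|^2=m+2$, where it is $1+o(1)$. So the law of $(Z,Y)$ is a mixture in which the law of $(z(x),y)$ has weight $1-o(1)$. Given an attack $x'$, take $D=z(x')-z(x)$ on this component and $D=0$ on the other. This shows that $\AR(h\circ z)\le\ar(h)+o(1)$.

It remains to approximate each term of~\eqref{eq:trig} in $\|\cdot\|_\eps$. Lemma~\ref{lem:low} handles the affine term.

\smallskip
\noindent{\bf Step 3: one cosine.} Consider $\cos(\xi^\sT z+\varphi)$. Choose $\rho<1$ with $|\xi|/\rho<\omega$, and set
\[
u_0=\frac{V\xi}{|\xi|},\qquad L=\frac{|\xi|\sqrt d}{\rho},\qquad\Gamma(\zeta)=e^{-|\xi|^2/2}\cos\big(L\artanh(\rho\zeta)+\varphi\big).
\]
The function $\Gamma$ is even if $\varphi=0$. Since $|\im\artanh|<\pi/4$ on the unit disc, Cauchy's estimate gives $|c_k|\le e^{\pi L/4}\rho^k$. The bound in Lemma~\ref{lem:rf} is therefore at most $C(d^{C_0+1}e^{\pi L/2}/N)^{1/2}$. This tends to zero, because $\pi|\xi|/(2\rho)<\tau$.

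We finally compare $f_\Gamma$ with the cosine. For $|\zeta|\le1$ we have $|\im\artanh(\rho\zeta)|\le|\im\zeta|/(1-\rho^2)$. Hence
\[
\big|\Gamma\big(t+i\varsigma\sqrt{1-t^2}\big)\big|\le e^{C\sqrt d|\varsigma|},
\]
and the right side is bounded in $L^2$. In particular, $\sup|f_\Gamma|\le C$. Uniformly for $r=u_0^\sT x=\sqrt d\,t$ in a bounded set,
\[
L\artanh\big(\rho(t+i\varsigma\sqrt{1-t^2})\big)=|\xi|(r+i\sqrt d\,\varsigma)+o_P(1).
\]
With $Z_0\sim\normal(0,1)$, it follows that, locally uniformly in $r$,
\[
f_\Gamma\to e^{-|\xi|^2/2}\,\E\cos\big(|\xi|r+\varphi+i|\xi|Z_0\big)=\cos(|\xi|r+\varphi).
\]
Every attack satisfies $\E(u_0^\sT x')^2\le(1+\eps)^2$. So a uniformly bounded function of $r$ that tends to zero locally uniformly also tends to zero in $\|\cdot\|_\eps$. This completes the proof of Theorem~\ref{thm:main}(b).\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
If $f_*\in\cB_\omega$, apply Theorem~\ref{thm:main}(b) to $(\sigma^2,\ar(f_*))$, letting $\eta$ tend to zero slowly. Conversely, suppose that $(\sigma^2+\eta_d,a)$ is achieved. Lemma~\ref{lem:limit} and Steps 1--2 of Section~\ref{sec:lower} give $h\in\cB_\omega$ with $\sr(h)\le\sigma^2$. Then $f_*=h$.
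\end{proof}

\subsection{Proof of Theorem~\ref{thm:stair}}\label{sec:stair}
Put $R=\sqrt d/\log N$, so that $R\to\infty$. Recall that the polynomials $\He_k(e^\sT z)$ with $|e|=1$ span the Hermite polynomials of degree $k$ on $\reals^m$.

(a) Let $p$ be the sum of the Hermite components of $f_*$ of degrees $j,\dots,K$, with $K$ so large that $\sigma^2+\E p(Z)^2\ge s_{j-1}-\eta/2$. If $\SR(f)\le s_{j-1}-\eta$, then $\|f\|\le C$, and~\eqref{eq:dual} with $\psi=p$ gives $\E f\,p(z)\ge\eta/4-o(1)$. Write $p$ as a finite combination of polynomials $\He_k(e^\sT z)$ with $j\le k\le K$. For one of these finitely many pairs $(k,e)$ we then have $|\langle f,\phi_k^{Ve}\rangle|\ge c$.

Include these directions among the $e_l$ in~\eqref{eq:good}. On that event,~\eqref{eq:key} holds for every $f$ in the class, and it gives $|q_d|\le CM(f)R$ on the circle $|\zeta|=R$. Cauchy's estimate for the $k$-th coefficient yields
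\[
c\le CM(f)R^{1-k}\le CM(f)R^{1-j}.
\]
Since $R\to\infty$ and $\E y^2$ is bounded, $\AR(f)\ge cR^{2(j-1)}$.

(b) It suffices to find, for each $k\le j$ and each unit vector $e$, some $\hat f\in\RF$ with $\|\hat f-\He_k(e^\sT z)\|=o_P(1)$ and $\|\hat f\|_\eps\le CR^{j-1}+o_P(1)$. Apply Lemma~\ref{lem:rf} with
\[
u_0=Ve,\qquad L=\frac{\log N}{8j},\qquad\Gamma(\zeta)=\Big(\frac{\sqrt d}L\sin L\zeta\Big)^k .
\]
On $|\zeta|=2$ we have $|\Gamma|\le d^{j/2}N^{1/4}$. The expected uniform error is thus at most $C(d^{C_0+j+1}N^{-1/2})^{1/2}$, which tends to zero if $N\ge d^{2C_0+2j+3}$.

Let $r=e^\sT z=\sqrt d\,t$. The inequality $|\sin\zeta|\le\min(1,|\zeta|)e^{|\im\zeta|}$ gives
\[
\big|\Gamma\big(t+i\varsigma\sqrt{1-t^2}\big)\big|\le\min\big(8jR,\ |r|+\sqrt d|\varsigma|\big)^k\,e^{k\sqrt d|\varsigma|}.
\]
Hence $|f_\Gamma|\le CR^{j-1}(1+|r|)$, and so $\|f_\Gamma\|_\eps\le CR^{j-1}$. The same inequality gives $|f_\Gamma|\le C(1+|r|)^k$. Since $L=o(\sqrt d)$, we also have $f_\Gamma\to\E(r+iZ_0)^k=\He_k(r)$ locally uniformly. These two facts give convergence in $L^2(\mu)$.\qed

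\subsection{Proof of Theorem~\ref{thm:quad}}\label{sec:quad}
For $h(z)=\theta_0+\theta^\sT z$ we have $\sr(h)=s(\theta)+(F_0-\theta_0)^2$ and
\[
\ar(h)=\big(\sqrt{\sr(h)}+\eps\kappa\big)^2,\qquad\kappa:=\sqrt{\theta_1^2+2\theta_2^2}.
\]
The second formula is~\cite[Proposition 3.2]{MJR21}, applied to the features $(Z_1,Z_2/\sqrt2)$ and the response $Y-\theta_0$.

\smallskip
\noindent{\bf Lower bound.} As in Section~\ref{sec:lower}, it suffices to find an event of probability tending to one on which every limit $h$ from Lemma~\ref{lem:limit} is affine. For a regular pair, a unit vector $e\in\reals^2$ and complex $\zeta$ with $|\zeta|\le\sqrt d/4$, define
\[
q_d(\zeta)=\E_g\Big[\sH f\Big(\frac{T_{\zeta e}\,g}{8\sqrt d}\Big);\ |g|\le2\sqrt d\Big].
\]
On the event $|g|\le2\sqrt d$ we have $|T_{\zeta e}g|\le4\sqrt d$. So Lemma~\ref{lem:dim}(ii) applies, and $q_d$ is holomorphic.

\emph{Complex bound.} The map $(\beta,A)\mapsto(O\beta,OAO^\sT)$ preserves the law of the pair and its regularity. After the substitution $g\mapsto Og$, it multiplies the argument of $\sH f$ by $O$. Lemma~\ref{lem:dim}(ii) therefore gives
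\[
\E\Big[\sup_{\|f\|\le1}|q_d(\zeta)|^2;\ (\beta,A)\text{ regular}\Big]\le2N.
\]
Average over the circle $|\zeta|=\sqrt d/4$, and apply Markov's inequality and Cauchy's formula. With probability tending to one, the pair is regular and $|q_d|\le3\sqrt{dN}\|f\|$ on $|\zeta|\le\sqrt d/8$, for all $f$ in the class and all $e=e_l$ with $l\le\sqrt d$. Fix realizations in this event and predictors with bounded risks, and let $h$ be their limit.

\emph{Real bound.} Put $\tilde f(g)=\sH f(g/(8\sqrt d))\,\ind\{|g|\le4\sqrt d\}$. For real $\zeta$,
\[
|q_d(\zeta)-\E\tilde f(T_{\zeta e}g)|\le\sup|f|\cdot\prob(|g|>2\sqrt d)=o(1).
\]
Consider the Markov kernel that sends $g$ to $\nu_{g/(8\sqrt d)}$ if $|g|\le4\sqrt d$, and to $\mu$ otherwise. By symmetry it maps $\normal(0,I)$ to $\mu$. Let $\nu$ be the image of the law of $T_{\zeta e}g$. Then $|\E\tilde f(T_{\zeta e}g)|\le\int|f|\,{\rm d}\nu$. Since $\|\zeta A/\sqrt2\|_{\rm op}\le0.6$, the relative entropy of $T_{\zeta e}g$ with respect to $g$ is at most $C\zeta^2$. By data processing, the same bound holds for $\KL(\nu\|\mu)$. Lemma~\ref{lem:growth} now gives $|q_d(\zeta)|\le C(1+|\zeta|)$.

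Apply Lemma~\ref{lem:two} with $R=\sqrt d/8$ and $\Lambda=o(\sqrt d)$. The $q_d$ are locally bounded, and every limit point is an entire function of linear growth. So every limit point is affine.

\emph{Identification of the limit.} Let $Uf=\sum_k8^{-k}f_k$, which defines a self-adjoint contraction. We have $\tilde f(g)=\sum_k(|g|/(8\sqrt d))^kf_k(x)$ when $|g|\le4\sqrt d$, and $|g|/\sqrt d\to1$ independently of $x$. Thus $\tilde f(g)-Uf(x)\to0$ in $L^2$. By~\eqref{eq:shift}, for fixed real $\zeta$,
\[
q_d(\zeta)=\langle f,U(E_{\zeta e}\circ z)\rangle+o(1).
\]
Let $\Delta$ and $\nabla$ be the Laplacian and gradient on $\Sph$. The harmonics of degree $k$ have eigenvalue $-k(k+d-2)/d$, and $z_i$ is a harmonic of degree $i$. The functions $|\nabla z_1|^2$, $|\nabla z_2|^2$ and $\nabla z_1^\sT\nabla z_2$ are bounded and tend in probability to $1$, $2$ and $0$. By the chain rule and Hermite's equation,
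\[
\|(\Delta+n)\He_\alpha(z)\|\to0,\qquad n=\alpha_1+2\alpha_2 .
\]
All eigenvalues with $k\ne n$ are at distance at least $1/2$ from $-n$. Hence $\|(U-8^{-n})\He_\alpha(z)\|\to0$. Expanding $E_v=\sum_\alpha v^\alpha\He_\alpha/\alpha!$ and using~\eqref{eq:weak}, we obtain
\[
q_d(\zeta)\to\bar h\big(\zeta\,\mathrm{diag}(8^{-1},8^{-2})\,e\big).
\]
So $\bar h$ is affine on a dense set of lines through the origin. Its homogeneous parts of degree at least two therefore vanish, and $h$ is affine. This proves confinement to $\cR_2$.

Suppose now that $N=o(d^2)$, and let $\Pi$ be the orthogonal projection onto the class. The function $z_2$ is a harmonic of degree two with rotation invariant law. So $\E\|\Pi z_2\|^2\le N\,\E\|z_2\|^2/n_2\to0$. Adding the event $\|\Pi z_2\|=o(1)$ to the one above forces $\theta_2=\E h(Z)Z_2=0$. This proves confinement to $\cR_1$.

\smallskip
\noindent{\bf Upper bound.} Let $f=F_0+\theta^\sT z$, so that $\SR(f)\to s(\theta)$ in probability. By Lemma~\ref{lem:low}, it suffices to show that $\AR(f)\le a(\theta)+o_P(1)$. As a function of $(\beta,G)$, $f$ is a Gaussian process on $\Sph$ with constant mean. With $t=x^\sT x'/d$,
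\[
\E(f(x)-f(x'))^2=2\theta_1^2(1-t)+2\theta_2^2(1-t^2)\le\kappa^2|x-x'|^2/d .
\]
Fix $\kappa'>\kappa$ and put
\[
S_\pm(x)=\sup_{x'\in\Sph}\big[\pm(f(x')-f(x))-\kappa'|x'-x|\big]\ge0 .
\]
The Sudakov--Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increments has the larger expected supremum~\cite[Theorem 2.2.3]{AT07}. Comparison with $\kappa\,g^\sT(x'-x)/\sqrt d-\kappa'|x'-x|$ gives
\[
\E S_\pm(x)\le2\sqrt d\;\E\big(\kappa|g|/\sqrt d-\kappa'\big)_+\le Ce^{-cd}.
\]
For regular pairs, $S_\pm\le C\sqrt d$. Hence $\|S_\pm\|\to0$ in probability. Every attack satisfies $|f(x')-f(x)|\le\kappa'|x'-x|+S_+(x)+S_-(x)$, so Minkowski's inequality gives
\[
\sqrt{\AR(f)}\le\sqrt{\SR(f)}+\eps\kappa'+o_P(1).
\]
Letting $\kappa'\downarrow\kappa$ completes the proof.\qed

\end{document}
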